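# On learning demand with never-decreasing prices in repeated posted-price auctions with a strategic buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who may never lower her price and who faces one strategic buyer. The buyer has discount rate $\gamma$, and his valuations are drawn i.i.d. from an unknown distribution on $[0,1]$ with mean at least $\mu$. Against a truthful buyer such a seller has linear regret, unless the shape of the revenue curve is restricted. Against a strategic buyer no shape restriction is needed, and we determine the minimax regret over distributions with bounded density. It is governed by
$$\Lambda(\gamma,\mu)=\max\Big\{\gamma(\gamma+\mu),\ \frac{\gamma^2\mu(1-\gamma\mu)}{1-\gamma}\Big\}.$$
If $\Lambda>1$, the regret is of order $T^{3/4}$ up to a factor $\log T$, and a deterministic algorithm attains this rate even without a density. If $\Lambda<1$, it is of order $T/(\log T)^{1/3}$ up to a factor $\log\log T$. Finally, in contrast to the case of a fixed valuation, no horizon-independent never-decreasing algorithm is no-regret.

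## 1 Introduction

An ad exchange often sells a stream of impressions to a single bidder, so that its reserve price acts as a posted price [1, 16]. The seller wants to learn this price from the bidder's decisions. The bidder knows that he is being observed and acts accordingly.

For a buyer with a *fixed* valuation, Drutsa [8] showed that the seller can learn without ever lowering the price. His algorithm prePRRFES has the optimal regret $\Theta(\log\log T)$ when $\gamma(\gamma+1)>1$. It depends on the buyer's foresight: a truthful buyer would let the price climb past his valuation and then never buy again.

We consider *random* valuations, the general model of [1]. Here the difficulty is of another kind. The revenue curve may have several peaks, and a seller who leaves one peak to inspect the next cannot return. For this reason, work on monotone pricing assumes a unimodal or parametric revenue curve [5, 11, 12].

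Our research goal is to find out whether the buyer's foresight can replace these assumptions, how much foresight is needed, and at what cost. The table gives the answer for distributions with mean at least $\mu$ and density at most a sufficiently large constant.

| Setting | Lower bound | Upper bound |
|---|---|---|
| truthful buyer | $\Omega(T)$ | $T$ |
| strategic buyer, $\Lambda<1$ | $\Omega(T/(\log T)^{1/3})$ | $O(T\log\log T/(\log T)^{1/3})$ |
| strategic buyer, $\Lambda>1$ | $\Omega(T^{3/4})$ | $O(T^{3/4}\log T)$ |

*The first contribution* is a way to measure demand at a high price while offering a low one. The buyer pays the difference by following a prescribed sequence of decisions. This gives the rate $T^{3/4}$ for arbitrary distributions (Theorem 1). The same rate was known for truthful buyers only under unimodality and Lipschitz continuity.

*The second contribution* is a no-regret algorithm for every $\gamma\in(0,1)$ (Theorem 2).

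*The third contribution* is a set of lower bounds for all randomized never-decreasing algorithms (Theorem 3). They show that both rates are optimal up to the stated factors and that the transition lies exactly on the curve $\Lambda=1$. In particular, a rate $T^{1-c}$ is attainable for some $\mu<1$ if and only if $\gamma>(\sqrt5-1)/2$, the constant that appears in [8] as a sufficient condition. They also show that the seller must know the horizon.

## 2 Preliminaries

### 2.1 Setup of repeated posted-price auctions

In round $t=1,\dots,T$ the seller offers a price $p_t\ge0$. The buyer privately draws $v_t\sim F$, independently of the past, and accepts ($a_t=1$) or rejects ($a_t=0$). The distribution $F$ is supported on $[0,1]$.

An *algorithm* $\mathcal A$ specifies the law of $p_t$ given the earlier prices and decisions. It is *never-decreasing* if $p_{t+1}\ge p_t$ after every history, and *horizon-independent* if it does not depend on $T$.

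The rate $\gamma\in(0,1)$ is known to both sides. The buyer also knows $F$, $T$ and $\mathcal A$, and he maximizes $\mathbb E\sum_t\gamma^{t-1}a_t(v_t-p_t)$. Our results hold however he breaks ties. Put
$$D(x)=\mathbb P(v\ge x),\qquad R(x)=xD(x),\qquad R^*=\max_xR(x).$$
As in [1], the *strategic regret* is
$$\mathrm{SReg}(T,\mathcal A,F)=TR^*-\mathbb E\sum_ta_tp_t .$$
For $\mu\in(0,1)$, let $\mathcal F(\mu,B)$ be the set of distributions with mean at least $\mu$ and density at most $B$. Algorithms may depend on $\gamma,\mu,B$, which are treated as constants.

### 2.2 Notations and auxiliary definitions

We write
$$\beta=\frac{\gamma}{1-\gamma},\qquad H=\frac1{1-\gamma},\qquad m=\mathbb Ev,\qquad F(x)=1-D(x),$$
$$S(x)=\mathbb E(v-x)_+,\qquad U(x)=S(x)-(m-x)=\int_0^xF .$$

The history $h_t$ consists of $p_1,\dots,p_t$ and $a_1,\dots,a_{t-1}$. Let $V_t$ be the buyer's optimal expected surplus from $h_t$ on, discounted to round $t$ and evaluated before he sees $v_t$. Set $V_{T+1}=0$, and let $V_t^a$ be the expectation of $V_{t+1}$ given $h_t$ and the decision $a$.

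Bellman's equation is $V_t=\mathbb E\max\{v-p_t+\gamma V_t^1,\ \gamma V_t^0\}$. So the buyer accepts above a *threshold* $\theta_t$ and rejects below it, where
$$\theta_t=p_t+\gamma(V_t^0-V_t^1),\qquad V_t=\gamma V_t^0+S(\theta_t).\tag{1}$$
He can always act truthfully in round $t$, and no later round is worth more than $S(p_t)$ when prices never decrease. Hence
$$V_t\ge S(p_t)+\gamma\big(D(p_t)V_t^1+F(p_t)V_t^0\big),\qquad 0\le V_t,\,V_t^a\le HS(p_t).\tag{2}$$
A round is *free* if its decision has no effect on later pricing. The buyer is truthful in free rounds.

### 2.3 Background on pricing algorithms

**Fixed valuation.** The rate $\log\log T$ is due to Kleinberg and Leighton [13] for a truthful buyer. Drutsa [7] obtained it for a strategic buyer, using the penalization rounds of [16]. In [8] he transformed that algorithm into a never-decreasing, horizon-independent one, in which the buyer gives up profitable purchases to avoid a price increase. That mechanism is the starting point of Section 3.

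**Random valuations.** Unrestricted prices against a strategic buyer are studied in [1, 9]. We borrow from these works the use of delays to separate experiments. For monotone prices and truthful demand, Chen [5] and Jia, Li and Ravi [11] proved the rate $\tilde\Theta(T^{3/4})$ for unimodal Lipschitz revenue, and linear regret without unimodality. Parametric families are treated in [12].

### 2.4 Related work

Birge, Chen and Keskin [4] study demand learning with markdowns and a population of forward-looking customers. Devanur, Peres and Sivan [6] study the equilibria that result from a promise never to raise prices. For a fixed valuation, Bayesian optimal pricing is considered in [18] and menus in [19].

Several of our tools are standard. Enforcement by a threat of termination comes from relational contracts [15], and payment in future allocations from mechanisms without money [3]. Charging today for expected future surplus is familiar from dynamic mechanism design [2]. We also use greedy expansions in a non-integer base [17] and interval elimination as in Lipschitz bandits [14].

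Our lower bounds use the hidden bump of [13], the crossing time of [5], and a Hellinger chain argument in the spirit of [10]. What has to be added is control of the buyer. His decisions depend on all of $F$, including the part that the prices have not reached.

## 3 Never-decreasing pricing with polynomial regret rate

In this section $\Lambda>1$ and $m\ge\mu$. No density is assumed.

**Lemma 1.** *There is $\bar x\in(1,\beta)$ with $(\beta-\bar x)\mu>\gamma$ such that $\bar x>1/\mu$ if $\gamma(\gamma+\mu)>1$, and $\bar x>2$ otherwise.*

Fix $\lambda\in(0,\frac12)$, with $1+e^\lambda<\bar x$ if $\bar x>2$. Then fix a price $\pi\in(0,\gamma\mu/4)$ so small that
$$(\beta-\bar x)(\mu-2\pi)>\gamma,\qquad 1-\pi/\mu>e^{-\lambda/4},$$
and also $\bar x(\mu-2\pi)>1$ if $\bar x\mu>1$. Let $L$ be the least integer with $4\beta\gamma^L\le T^{-4}$.

### 3.1 Scripts and tests

Given a *debt* $d=d_0\in[0,\beta]$, put
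$$e_k=\mathbb I\{d_{k-1}\ge\gamma\},\qquad d_k=d_{k-1}/\gamma-e_k .$$
Since $\beta>1$, all $d_k$ lie in $[0,\beta]$, and so $d_k=\sum_{j\ge1}\gamma^je_{k+j}$.

A *script* with debt $d$ offers one price for $2L$ rounds, the last $L$ of which are free. It has one of two forms.

- An *abstention script* demands a rejection in round $k\le L$ if $e_k=1$, and an acceptance otherwise.
- A *purchase script* demands an acceptance in round $k\le L$ if $e_k=1$, and leaves the round free otherwise.

If the buyer disobeys, the price becomes $1$ forever.

A *test* offers the current price $p$ once and then runs a script.

- **Test $\mathsf A(x,s)$**, for $|x|\le\bar x$ and $s\ge0$. After an acceptance, raise the price by $s/(\beta-x_+)$ and run an abstention script with debt $x_+$. After a rejection, keep the price and run one with debt $(-x)_+$. The *nominal threshold* is $p+x(m-p)+s$.
- **Test $\mathsf P(x)$**, for $0\le x\le\beta$. Keep the price and run a purchase script, with debt $x$ after an acceptance and debt $0$ after a rejection. The nominal threshold is $p+xU(p)$.

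**Proposition 1.** *Let $T$ be large. Consider a test $\mathsf A$ whose prices, apart from the punishment, are at most $2\pi$, or a test $\mathsf P$ at a price $p\le\gamma m-1/T$. Whatever pricing follows the test, the buyer obeys its script. His threshold in its first round differs from the nominal one by less than $T^{-4}$.*

If $\bar x\mu>1$, we also allow $x>\bar x$ by running $\mathsf A(\bar x,s)$ in place of $\mathsf A(x,s)$. Both nominal thresholds then exceed $1$ by a constant, so both prescribe a sure rejection.

### 3.2 The algorithm

At price $0$, the tests reveal the demand at multiples of the unknown mean $m$. To find $m$, we use the fact that the unit $m-p$ shrinks when the price rises. The perturbations $s$ make this visible even when the valuation is constant.

Put $K=\lceil T^{1/4}\rceil$, $\epsilon=(\ln T)/K$, $J=\lceil3K\ln T\rceil$ and $j_0=\lfloor\lambda K\rfloor$. Choose $C_1$, and then $C_2$, to be large constants.

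1. **Low thresholds.** At price $0$, run $\mathsf A(k/K,0)$ exactly $K^2$ times for each integer $0\le k\le\bar xK$. Let $\hat d_k$ be the acceptance frequency.

2. **The mean.** For $1\le i\le K$ and $-J\le j\le j_0$, run the two tests $\mathsf A(1\pm e^{j/K},\,iT^{-2})$. Denote the decisions in their first rounds by $a_{ij}^\pm$. For $-J\le l\le j_0$ put
$$\hat\Psi_0(l)=K^{-2}\sum_{i}\sum_{j\le l}(a_{ij}^--a_{ij}^+).$$
Raise the price to $\pi$ and repeat, obtaining $\hat\Psi_\pi$. Let $\hat l$ minimize $|\hat\Psi_0(l)-\hat\Psi_\pi(j_0)|$. Choose $\hat m\in[\mu,1]$ to make $\ln\frac{\hat m}{\hat m-\pi}$ closest to $(j_0-\hat l)/K$.

3. **High thresholds.** Raise the price to $\bar p=\gamma\hat m-C_1\epsilon$. Run $\mathsf P(k/K)$ exactly $K^2$ times for each integer $0\le k\le\beta K$, and let $\hat d_k'$ be the acceptance frequency. Put
$$\hat U=\frac{\hat m}K\sum_{k\le K\bar p/\hat m}(1-\hat d_k).$$

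4. **Exploitation.** Among all pairs
$$\big(k\hat m/K-C_2\epsilon,\ \hat d_k\big)\qquad\text{and}\qquad\big(\bar p+k\hat U/K-C_2\epsilon,\ \hat d_k'\big),$$
take the pair $(\hat p,\hat d)$ with the largest product. If $\hat p\hat d>\bar p$, offer $\hat p$ forever. Otherwise keep $\bar p$ and demand an acceptance in every round up to $T-L$, with the same punishment as in a script.

For large $T$, the increments made inside tests total at most $1/T$, so prices never decrease.

**Theorem 1.** *Let $\Lambda(\gamma,\mu)>1$. For every distribution on $[0,1]$ with mean $m\ge\mu$, this deterministic algorithm has expected revenue at least*
$$T\max\{R^*,\gamma m\}-O(T^{3/4}\log T).$$
*In particular, its strategic regret is $O(T^{3/4}\log T)$. The constant depends only on $\gamma$ and $\mu$.*

The proofs are in Appendix A.1.

## 4 No-regret pricing for every discount rate

When scripts are too weak, the seller must use threats that she sometimes carries out. She can afford this near the bottom of the support, where rejections are rare.

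Let $M$ be the largest integer with $M^{20M}\le T$. Put
$$\varepsilon=M^{-1/3}(\ln M)^{2/3},\qquad y=\varepsilon/\ln^2M .$$
Then $\varepsilon^2=1/(My)$ and $\varepsilon=\Theta(\log\log T/(\log T)^{1/3})$.

A *block* with parameters $(x,\delta)$ offers the current price $p$. If the buyer rejects, then with probability $\delta$ the price *jumps* to $x>p$ and stays there forever. If there is no jump, $M-1$ free rounds at price $p$ follow. By (1), the threshold in the first round is within $O(\gamma^M)$ of the nominal value
$$p-\delta\beta\big(S(p)-S(x)\big).\tag{3}$$
A *probe of size $n$* repeats a block until its first-round offer is rejected, at most $n$ times. It *passes* if there is no such rejection.

Unless a jump interrupts it, the algorithm proceeds as follows.

1. **Calibration.** For $i=0,\dots,M-1$, run a probe of size $n_i=M^{16(M-i)}$ at price $i/M$ with parameters $(1,y)$. Stop at the first rejected probe and fix $p=i/M$ and $n=M^8n_i$. If all probes pass, keep the price forever.

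2. **Measurement subroutine.** To measure a point $x>p$, run probes of size $n$ at price $p$ with parameters $(x,y/s)$, where $s$ increases through the multiples of $1/M$ in $[y,1]$. Return the first rejected value of $s$ as $\hat g(x)$, or return $1$ if all probes pass. Set $\hat g(p)=0$.

3. **Elimination.** At level $0$ the only active interval is $[p,1]$. At level $j$, measure the endpoints of each active interval $[x,x']$ and give it the score
$$x\,\frac{\hat g(x')-\hat g(x)}{x'-x}.$$
Keep the intervals whose score is within $2C_02^{-j}$ of the best, where $C_0$ is a large constant. Their halves are active at level $j+1$. After the last level with $2^{-j}\ge\varepsilon$, offer a point of a kept interval forever.

**Theorem 2.** *For every $\gamma\in(0,1)$ and every distribution with density at most $B$, this never-decreasing algorithm has strategic regret $O(T\log\log T/(\log T)^{1/3})$. The constant depends only on $\gamma$ and $B$.*

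The proof is in Appendix A.2.

## 5 Lower bounds

### 5.1 Hard distributions

We start from a law with mass $1-q$ at a low value $\alpha$ and mass $q$ at a high value $b$. Let $m^\circ$ be its mean and $S^\circ$ its function $S$. Put $r=qb$.

**Lemma 2.** *For all $\gamma,\mu\in(0,1)$ there are $\alpha,q,b\in(0,1)$ with*
$$m^\circ>\mu,\qquad\alpha<\gamma m^\circ<r,\qquad\alpha<\beta q(b-\alpha),\qquad\alpha(1+\beta m^\circ)<\gamma.\tag{4}$$
*If $\Lambda<1$, they can be chosen so that also*
$$\beta m^\circ-\gamma<b,\qquad\beta q(b-\gamma m^\circ)<b.\tag{5}$$

Informally, (5) says that neither kind of test from Section 3 reaches $b$.

Fix a sufficiently small $w>0$. For integers $K,k\ge1$, put $\epsilon=brw/(16K)$ and
$$\phi(u)=\tfrac1k\min\{2u,1\}^k+(1-\tfrac1k)(2u-1)_+ .$$
This function increases from $0$ to $1$ on $[0,1]$, and $\phi'\le\min\{2,\ 4k\phi+4\cdot2^{-k}\}$. Define a continuous demand function $D_0$ by the table, interpolating linearly across the two gaps.

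| $x$ | $D_0(x)$ |
|---|---|
| $[0,w]$ | $1-w\phi(x/w)$ |
| $[w,\alpha]$ | $1-w$ |
| $[\alpha+w,b]$ | $q$ |
| $[b,b+3w]$ | $\big(r-\epsilon\min\{1,(x-b)/w\}\big)/x$ |
| $[b+4w,1-w]$ | $w$ |
| $[1-w,1]$ | $w\phi((1-x)/w)$ |

Partition $Z=[b+2w,b+3w)$ into equal intervals $I_1,\dots,I_K$. Let $\psi_i$ be continuous and zero outside $I_i$, with slopes $r/2,-r/2,-r/2,r/2$ on the four quarters of $I_i$. Since $D_0'\le-r/2$ on $Z$, the function $D_i=D_0+\psi_i$ defines a distribution $F_i$. For small $w$, the following properties hold by construction.

- **(F1)** All $F_i$ have the same mean $m>\mu$ and density at most $B_0=1/w$. Moreover, $S_i\le S_0$ and $S_i=S^\circ+O(w)$.
- **(F2)** $w\le D_i\le1-w$ on $[w,1-w]$. Everywhere, the density of $F_i$ is at most $C(k\min\{D_0,F_0\}+2^{-k})$.
- **(F3)** $R_0^*=r$, and $R_0\le r-\epsilon$ above $b+w$. For $i\ge1$, $R_i=R_0$ up to $b+w$ and $R_i^*\ge r+\epsilon$.

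Here and below, $C$ and $c$ are positive constants independent of $T,K,k$ and the algorithm. Constants in $O(w)$ are also independent of $w$.

By (F3), the seller must decide whether to cross $b+w$. Truthful buyers with distributions $F_0$ and $F_1$ behave identically until she does. Taking $K=1$ gives the first row of the table in Section 1.

### 5.2 Revenue and information

Fix a never-decreasing algorithm, and let $\mathbb P_i,\mathbb E_i$ refer to optimal play under $F_i$. Call a round *low* if $p_t\le b-\sqrt w$, and let $n$ be the number of low rounds. Let $\tau$ be the first round with $p_t>b+w$, or $T+1$ if there is none.

The first proposition limits what the seller can achieve by threats.

**Proposition 2.** *We have*
$$\mathrm{SReg}(T,\mathcal A,F_0)\ge w\,\mathbb E_0n+\epsilon\,\mathbb E_0(T+1-\tau)-C,\tag{6}$$
$$\mathrm{SReg}(T,\mathcal A,F_i)\ge\epsilon\,\mathbb E_i(\tau-1)-C\qquad(i\ge1).\tag{7}$$
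*Under $F_0$, the expected number of non-low rounds $t<\tau$ with $\theta_t\in Z$ is at most $C$. Every non-low round $t<\tau$ has $\theta_t\in[w,1-w]$. If (5) holds, the expected number of low rounds with $\theta_t\in Z$ is also at most $C$.*

The second limits what the buyer's decisions reveal.

**Proposition 3.** *Let $\sigma\le\tau$ be a stopping time for the histories $h_t$, with $\mathbb P_0(\sigma>T/2)\ge\frac12$. Let $\theta_t$ be the thresholds under $F_0$. Let $N$ count the rounds $t<\sigma$ with $\theta_t\in Z$, and let $N'$ count those with $\theta_t\notin[w,1-w]$. If*
$$k+k\,\mathbb E_0N+2^{-k}\,\mathbb E_0N'\le cK^3,\tag{8}$$
*then some $F_i$ has strategic regret at least $cT/K-C$.*

**Theorem 3.** *For all $\gamma,\mu\in(0,1)$ there is $B_0$ such that the following hold for $B\ge B_0$. The suprema are over $F\in\mathcal F(\mu,B)$, and $\mathcal A$ is any never-decreasing algorithm, possibly randomized.*

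*(a) $\sup_F\mathrm{SReg}(T,\mathcal A,F)=\Omega(T^{3/4})$.*

*(b) If $\Lambda(\gamma,\mu)<1$, then $\sup_F\mathrm{SReg}(T,\mathcal A,F)=\Omega(T/(\log T)^{1/3})$.*

*(c) If $\mathcal A$ is horizon-independent, then $\sup_F\mathrm{SReg}(T,\mathcal A,F)$ is not $o(T)$.*

The proofs are in Appendix A.3.

## 6 Conclusions

A seller who never lowers her price can learn a revenue curve of any shape from a strategic buyer. The optimal regret changes from about $T/(\log T)^{1/3}$ to about $T^{3/4}$ on the curve $\Lambda=1$. The critical mean is approximately $0.73$ for $\gamma=0.7$, $0.14$ for $\gamma=0.9$, and $0.01$ for $\gamma=0.99$.

The rate on the curve itself and the remaining logarithmic factors are open. Our algorithms may raise the price after a rejection, so they are right-consistent but not weakly consistent in the sense of [7, 8]. The lower bounds do not depend on this distinction.

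## A Deferred proofs

Throughout, $T$ is sufficiently large. Smaller horizons are absorbed into the constants.

### A.1 Proofs for Section 3

#### A.1.1 Proof of Lemma 1

The inequality $\gamma(\gamma+\mu)>1$ is equivalent to $1/\mu<\beta-\gamma/\mu$. In this case take $\bar x$ between these two numbers.

Otherwise $\beta u(1-u)>1$ for $u=\gamma\mu$. Then $\beta>4$, so $\gamma>4/5$. Also $\beta u>1$, so $1/u<\beta-\beta u<\beta-1$. Therefore
$$\beta-\frac\gamma\mu>\beta-\gamma^2(\beta-1)=\gamma+2\gamma^2>2 .$$
Take $\bar x\in(2,\beta-\gamma/\mu)$. ∎

#### A.1.2 Proof of Proposition 1

Consider an abstention script at a price $p'\le2\pi$ with debt $d\le\bar x$. If $e_k=0$, then $d_k<1<\bar x$. If $e_k=1$, then inductively $d_k\le\bar x/\gamma-1\le\bar x$.

After round $k$, the buyer can obey the rest of the script and buy in its free rounds. Discounted to round $k$, this secures at least
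$$(\beta-d_k-\beta\gamma^L)(m-p').$$
Disobedience leaves him no future surplus.

If $e_k=1$, then $\beta-d_k\ge(\beta-\bar x)/\gamma$, so the secured amount exceeds $1$. This is more than any gain from a forbidden purchase. If $e_k=0$, the amount exceeds $\gamma>p'$, which is more than any loss from a demanded purchase. Thus he obeys.

Discounted to the first round of the test, his continuation value is therefore within $\beta\gamma^L$ of
$$\sum_{k\ge1}\gamma^k(1-e_k)(m-p')=(\beta-d)(m-p').$$
By (1), his threshold is within $2\beta\gamma^L$ of
$$p+\big(\beta-(-x)_+\big)(m-p)-(\beta-x_+)\Big(m-p-\frac s{\beta-x_+}\Big)=p+x(m-p)+s .$$

In a purchase script, buying in the next $L$ rounds secures $\beta(1-\gamma^L)(m-p)$. This exceeds $p$, because
$$\beta(m-p)-p=H(\gamma m-p)\ge1/T .$$
So he obeys. A demanded purchase is worth $S(p)-U(p)$ and a free round is worth $S(p)$. His continuation value is within $\beta\gamma^L$ of $\beta S(p)-dU(p)$, and (1) gives the claim. ∎

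#### A.1.3 Proof of Theorem 1

Steps 1–3 use $O(K^3)$ tests, hence $O(T^{3/4}\log T)$ rounds.

By Proposition 1, a test with nominal threshold $z$ is accepted with conditional probability between $D(z+T^{-4})$ and $D(z-T^{-4})$. Each frequency averages $K^2$ decisions, and each $\hat\Psi$ involves $O(K^2\ln T)$ decisions. By Azuma's inequality and a union bound, with probability at least $1-1/T$ all these statistics are within $O(\epsilon)$ of the same expressions in the conditional probabilities. We work on this event.

*The mean.* Let $I$ be uniform on $\{1,\dots,K\}$ and independent of $v$. Put
$$Q(u)=\mathbb P\big(|v-m-IT^{-2}|\le e^u\big),\qquad\Psi(u)=\int_{-J/K}^uQ .$$
Consider the pass of Step 2 that starts at $\pi_0\in\{0,\pi\}$. The price drifts by at most $1/T$ during the pass, and $e^{-J/K}=\Theta(T^{-3})$. So the thresholds of the pair $(i,j)$ are
$$m+iT^{-2}\pm e^{j/K}(m-\pi_0)\big(1+O(1/T)\big).$$
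Averaged over $i$, the difference of their acceptance probabilities lies between the two values $Q\big((j\pm1)/K+\ln(m-\pi_0)\big)$.

The function $Q$ is monotone. Also $Q(u)\le1/K$ when $e^u<T^{-2}/2$, since for each $v$ at most one value of $I$ qualifies. Hence a bounded shift of the lower limit of integration changes $\Psi$ by $O(1/K)$. Summing over $j$ gives
$$\hat\Psi_{\pi_0}(l)=\Psi\big(l/K+\ln(m-\pi_0)\big)+O(\epsilon).$$

Let $u_1=j_0/K+\ln(m-\pi)$. By the choice of $\pi$, $u_1\ge\ln m+\lambda/2$. For $u\ge\ln m+\lambda/4$, the event defining $Q(u)$ contains $\{v\le2m\}$, so $Q(u)\ge\frac12$ by Markov's inequality.

Thus $\Psi$ is nondecreasing and 1-Lipschitz, with slope at least $\frac12$ on $[u_1-\lambda/4,\infty)$. It follows that $\hat l/K+\ln m=u_1+O(\epsilon)$, that is,
$$\frac{j_0-\hat l}K=\ln\frac m{m-\pi}+O(\epsilon).$$
The derivative of $m\mapsto\ln\frac m{m-\pi}$ is bounded away from zero on $[\mu,1]$. Therefore $\hat m=m+O(\epsilon)$.

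*The candidate prices.* For large $C_1$,
$$\gamma m-O(\epsilon)\le\bar p\le\gamma m-1/T,$$
so Proposition 1 applies in Step 3. The same argument shows that the buyer obeys the demands of Step 4.

The estimate $\hat U$ approximates a Riemann sum of the monotone function $F$, so $\hat U=U(\bar p)+O(\epsilon)$. For large $C_2$, each candidate price in Step 4 thus lies in $[z-O(\epsilon),\,z-T^{-4}]$, where $z$ is the nominal threshold of its test. Hence each round of Step 4, except possibly the last $L$, earns at least
$$\max\{\hat p\hat d,\bar p\}-O(\epsilon)$$
in expectation. This proves the theorem if $R^*\le\gamma m$.

*Reaching the optimum.* Suppose $R^*=R(p^*)>\gamma m$. It suffices to find a nominal threshold in $[p^*-O(\epsilon),\,p^*-T^{-4}]$, since then $\hat p\hat d\ge R^*-O(\epsilon)$.

Step 1 provides one if $\gamma(\gamma+\mu)>1$ or if $p^*\le2m$. In the remaining case, $\beta\gamma\mu(1-\gamma\mu)>1$ and $u:=\gamma m/p^*$ lies in $[\gamma\mu,\frac12]$. Since $D(p^*)>u$,
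$$\gamma m+\beta U(\gamma m)=\beta S(\gamma m)\ge\beta u\,(p^*-\gamma m)=\beta u(1-u)\,p^*>p^* .$$
So the nominal thresholds of Step 3 run from $\bar p$ to at least $p^*-O(\epsilon)$, in steps of at most $1/K$. One of them is as required. ∎

### A.2 Proof of Theorem 2

Actual thresholds differ from (3) by at most $1/M$. Call a probe of size $n'$ with nominal threshold $z'$ *misleading* if either

- it is rejected although $n'F(z'+1/M)\le M^{-4}$, or
- it passes although $n'F(z'-1/M)\ge M^4$.

Given the past, a probe is misleading with probability at most $M^{-4}$. There are at most $2M^2$ probes, and they occupy at most $2M^{16M+11}\le T/M$ rounds. Misleading probes and exploration therefore contribute $O(T/M)$ to the regret. We analyze the run as long as no probe has been misleading.

*Calibration.* The nominal threshold at price $p'$ is $p'-y\beta S(p')$. Consecutive nominal thresholds differ by at most $2/M$. The probe with $i=0$ passes, because $m\ge1/(2B)$ and $yM\to\infty$. The probe with $i=M-1$, if reached, is rejected, because $F(1-3/M)\ge\frac12$.

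So the calibration stops at some $i\ge1$. Let $z=p-y\beta S(p)$. The last two probes give
$$nF(z+1/M)>M^4,\qquad nF(z-3/M)<M^{-4}.$$
Consequently, a later probe is rejected if its nominal threshold is at least $z+4/M$, and passes if it is at most $z-4/M$.

The density bound also gives
$$F(p)\le M^{-4}+B(y\beta+3/M)=O(y).$$
In particular $D(p)\ge\frac12$, whence $1-p\ge S(p)\ge1/(8B)$. For $x\le p$ we have $R(x)\le p\le R(p)+F(p)$. So giving up the prices below $p$ costs $O(y)$ per round.

*Measurement.* Put $g(x)=1-S(x)/S(p)$. By (3), the parameters $(x,y/s)$ have nominal threshold
$$z+\beta yS(p)\,\frac{s-g(x)}s .$$
Let $\rho=32B/(\beta My)=O(\varepsilon^2)$. The probe is rejected if $s\ge g(x)+\rho$ and passes if $s\le g(x)-\rho$.

At level $j$, the measured points have the form $x=p+l\,2^{-j}(1-p)$ with $1\le l\le2^j$. Since $g$ is concave, with $g(p)=0$ and $g(1)=1$,
$$g(x)\ge l\,2^{-j}\ge\varepsilon>y .$$
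Hence $\hat g(x)=g(x)+O(\varepsilon^2)$. The measurement triggers at most one lottery, whose jump probability is $y/\hat g(x)\le2y\,2^j/l$.

*Elimination.* We have $g(x')-g(x)=\int_x^{x'}D\big/S(p)$, and $D$ is $B$-Lipschitz. So the score of an interval at level $j$ differs from $R(x'')/S(p)$, for every $x''$ in that interval, by at most
$$O(2^{-j}+\varepsilon^22^j)\le C_02^{-j}.$$
This fixes $C_0$. An interval containing a maximizer of $R$ on $[p,1]$ is always kept. Therefore every point of an active interval at level $j$ has revenue $R^*-O(2^{-j})$.

It remains to add up the expected loss per round at the final price. A jump during calibration contributes at most $y$. Jumps at level $j$ contribute at most
$$\sum_{l=1}^{2^j}\frac{2y\,2^j}l\cdot O(2^{-j})=O\big(y(j+1)\big).$$
Over the $O(\ln M)$ levels this is $O(y\ln^2M)=O(\varepsilon)$. If there is no jump, the loss is $O(\varepsilon)$. The regret is thus $O(\varepsilon T)$. ∎

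### A.3 Proofs for Section 5

#### A.3.1 Proof of Lemma 2

If $\Lambda\ge1$ or $\gamma<3/4$, start from $(\alpha,q,b)=(0,\mu,1)$. Then $m^\circ=\mu$, and the other inequalities in (4) are strict. If $\Lambda<1$, then (5) holds too, since
$$\beta\mu<1+\gamma,\qquad\beta\mu(1-\gamma\mu)\le\frac1{4(1-\gamma)}<1 .$$

If $\Lambda<1$ and $\gamma\ge3/4$, let $u=\gamma\mu<1-\gamma^2\le7/16$ and start from
$$(\alpha,q,b)=\Big(\frac u{\beta(1-u)},\ u,\ 1\Big).$$
Then $m^\circ=\mu$ and $\gamma m^\circ=r$, and (5) is equivalent to $\Lambda<1$. Since $\beta\ge3$, we have $\alpha\le7/27$ and
$$\alpha<u<\beta u(1-\alpha),\qquad\alpha(1+\beta\mu)<\tfrac7{27}(2+\gamma)<\gamma .$$

In both cases a small increase of $q$ makes all the required inequalities strict. We then move $\alpha$ and $b$ slightly into $(0,1)$. ∎

#### A.3.2 Proof of Proposition 2

Fix one distribution $F_i$, with $0\le i\le K$, and omit its index.

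**Step 1: continuation values are rarely small.** Define the nonincreasing function
$$W(p)=\min\big\{HS(p),\ (1-w-p)_+,\ \max\{m-w,\,H(m-p)\}\big\}\in[0,1],$$
and put
$$X_t=(W(p_t)-V_t)_+,\qquad Y_t^a=(W(p_t)-V_t^a)_+ .$$
We claim that at every history some decision $a$ of probability at least $w$ satisfies $X_t\le\gamma Y_t^a$. There are three cases.

- If $\theta_t\in[w,1-w]$, both decisions have probability at least $w$. By (2), $V_t\ge(1-\gamma)W(p_t)+\gamma\min_aV_t^a$.
- If $\theta_t>1-w$, then $V_t\ge\gamma V_t^0\ge\theta_t-p_t$, so $X_t=0$.
- If $\theta_t<w$, acceptance has probability at least $1-w$. We have both $V_t\ge S(\theta_t)\ge m-w$ and $V_t\ge m-p_t+\gamma V_t^1$. If $W(p_t)\le m-w$, then $X_t=0$. Otherwise $(1-\gamma)W(p_t)\le m-p_t$, and $a=1$ works.

Choose $\kappa\ge2$ with $\gamma^\kappa\le w/2$, and let $\Sigma=\mathbb E\sum_t(Y_t^{a_t})^\kappa$. The claim gives $\mathbb E\sum_tX_t^\kappa\le\Sigma/2$. By Jensen's inequality, for $t<T$,
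$$\mathbb E(Y_t^{a_t})^\kappa\le\mathbb E\big(W(p_t)-V_{t+1}\big)_+^\kappa\le\mathbb EX_{t+1}^\kappa+\kappa\,\mathbb E\big[W(p_t)-W(p_{t+1})\big].$$
The second inequality uses the fact that prices never decrease. Summing gives $\Sigma\le\Sigma/2+\kappa+1$, so
$$\Sigma\le C.\tag{9}$$

Call a round *exceptional* if $\theta_t\in[w,1-w]$ and $\max_aY_t^a>w$. By (9), the expected number of exceptional rounds is at most $C$. In every other round with $\theta_t\in[w,1-w]$, both $V_t^a$ lie in $[W(p_t)-w,\,HS(p_t)]$. Therefore
$$|\theta_t-p_t|\le\beta S(p_t)-\gamma W(p_t)+w.\tag{10}$$

**Step 2: low rounds are unprofitable.** Let $\omega(\theta)=\mathbb E[v\,\mathbb I\{v\ge\theta\}]$. The conditional expected payment in round $t$ is
$$\omega(\theta_t)-V_t+\gamma\,\mathbb E[V_{t+1}\mid h_t].$$
The low rounds form an initial segment, so their expected revenue is at most
$$H+\mathbb E\sum_{t\le n}\big[\omega(\theta_t)-(1-\gamma)V_t\big].$$
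We show that the bracket is at most $r-w$ in every non-exceptional low round.

If $\theta_t\ge\alpha+w$, then $\omega(\theta_t)\le r+O(w)$ and $V_t\ge S(p_t)\ge q\sqrt w$. This suffices for small $w$.

If $\theta_t<\alpha+w$, it is enough to show $V_t\ge m-2w$. The bracket is then at most $\gamma m+2w$, which is below $r-w$ by (4). For $\theta_t<w$ we already know $V_t\ge m-w$. For $\theta_t\in[w,\alpha+w)$, (1) gives
$$V_t\ge\gamma W(p_t)+m-\alpha-2w,$$
so we need $\gamma W(p_t)\ge\alpha$. Consider which term attains the minimum in $W$.

- For the first term, (10) gives $p_t\le\alpha+2w$. So $\gamma W(p_t)\ge\beta q(b-\alpha)-O(w)$.
- For the second, convexity gives $S(p)\le m(1-p)$, and (10) yields $1-\alpha\le(1+\beta m-\gamma)(1-p_t)+3w$. So
$$\gamma W(p_t)\ge\frac{\gamma(1-\alpha)}{1+\beta m^\circ-\gamma}-O(w).$$
- For the third, $\gamma W(p_t)\ge\gamma m^\circ-O(w)$.

By (4), each of these bounds exceeds $\alpha$ for small $w$. The low rounds therefore earn at most $(r-w)\,\mathbb En+C$.

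**Step 3: near $b$ the buyer is almost truthful.** Call a round *middle* if $b-\sqrt w<p_t\le b+\sqrt w$. In such a round $S(p_t)=O(\sqrt w)$, so $W(p_t)=HS(p_t)$ and $\theta_t\in[w,1-w]$. By (2), the positive parts in $X_t$ and $Y_t^a$ can be dropped.

Put $d_t=|Y_t^1-Y_t^0|$ and $\bar Y_t=\mathbb E[Y_t^{a_t}\mid h_t]$. Then $|\theta_t-p_t|=\gamma d_t$ and $\bar Y_t\ge wd_t$. By (2) and the density bound,
$$X_t\le\gamma\big(D(p_t)Y_t^1+F(p_t)Y_t^0\big)\le\gamma\bar Y_t+B_0d_t^2 .$$
The middle rounds are consecutive. Telescoping $V_t$ over them gives $\mathbb E\sum\bar Y_t\le\mathbb E\sum X_t+H$. Hence, with all sums over middle rounds,
$$(1-\gamma)w\,\mathbb E\sum d_t\le H+B_0\,\mathbb E\sum d_t^2 .$$
For all $d\ge0$ we have $B_0d^2\le\frac12(1-\gamma)wd+Cd^\kappa$. Also $\mathbb E\sum d_t^\kappa\le\Sigma/w$. With (9), we conclude that
$$\mathbb E\sum_{\text{middle}}|\theta_t-p_t|\le C.\tag{11}$$
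The middle rounds therefore earn at most $\mathbb E\sum_{\text{middle}}R(p_t)+C$.

Every non-low round before $\tau$ is a middle round. If its threshold is in $Z$, then $\theta_t-p_t\ge w$. So (11) also proves the assertion about these rounds.

**Step 4: high prices.** If $p_t>b+\sqrt w$, then $S(p_t)\le w$ and $\theta_t\ge p_t-\beta w\ge b+4w$. A price above $1$ is never accepted, so such a round earns at most $w$. Steps 2–4 and (F3) give (6) and (7).

**Step 5: under (5), low rounds do not reach $Z$.** Take a non-exceptional low round with price $p$ and $\theta_t\in[w,1-w]$. Apply (10), again according to the term that attains the minimum in $W$.

- The first term gives $\theta_t\le p+w<b$.
- The second gives $\theta_t\le p+\beta S^\circ(p)-\gamma(1-p)+O(w)$. The main part is convex on $[0,b]$, with endpoint values $\beta m^\circ-\gamma$ and $b-\gamma(1-b)$.
- The third gives
$$\theta_t\le p+\beta S^\circ(p)-\max\{\gamma m^\circ,\ \beta(m^\circ-p)\}+O(w).$$
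The main part increases on $[0,\gamma m^\circ]$ and is convex on $[\gamma m^\circ,b]$. Its values at $\gamma m^\circ$ and $b$ are $\beta q(b-\gamma m^\circ)$ and $b-\gamma m^\circ$.

By (5), all four listed values are below $b$. So $\theta_t<b$ for small $w$. Only exceptional low rounds can have $\theta_t\in Z$. ∎

#### A.3.3 Proof of Proposition 3

**Comparing the buyers.** At each history, let $\Delta_{i,t}$ be the value $V_t$ under $F_0$ minus the value under $F_i$. Define $\Delta_{i,t}^a$ in the same way. Since $S_i\le S_0$, backward induction in Bellman's equation gives $\Delta_{i,t}\ge0$.

Couple $v^0\sim F_0$ and $v^i\sim F_i$ monotonically. They have the same mean, and they differ only when both lie in $I_i$. This event has probability at most $1/K$.

Buyer $i$ can imitate buyer $0$ by accepting when $v^0\ge\theta_t$. The histories then have law $\mathbb P_0$. In one round he gains less than buyer $0$ by $\mathbb E[(v^0-v^i)\,\mathbb I\{v^0\ge\theta_t\}]$. This is zero if $\theta_t\notin I_i$ and at most $K^{-2}$ otherwise. Hence, at every history,
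$$\sum_{i=1}^K\Delta_{i,t}\le K^{-2}\,\mathbb E_0\Big[\sum_{s\ge t}\gamma^{s-t}\,\mathbb I\{\theta_s\in Z\}\ \Big|\ h_t\Big]\le HK^{-2}.\tag{12}$$
Separating the rounds $s<\sigma$ from the rounds $s\ge\sigma$, we obtain
$$\sum_i\mathbb E_0\sum_{t<\sigma}\Delta_{i,t+1}\le K^{-2}\big(H\,\mathbb E_0N+H^2\big).\tag{13}$$

**One round.** Let $\theta_t^i$ be the threshold of buyer $i$ at the same history. By (1),
$$\theta_t^i-\theta_t=\gamma(\Delta_{i,t}^1-\Delta_{i,t}^0).$$
Suppose this is positive. Then it is at most $\Delta_{i,t}^1$, and by (F2) the density between the two thresholds is at most $C(kD_0(\theta_t)+2^{-k})$. If it is negative, the same holds with $\Delta_{i,t}^0$ and $F_0(\theta_t)$.

The numbers $D_0(\theta_t)$ and $F_0(\theta_t)$ are the probabilities of the two decisions under $\mathbb P_0$. When $\theta_t\in[w,1-w]$, both are at least $w$ and absorb the term $2^{-k}$. Therefore
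$$|D_i(\theta_t)-D_i(\theta_t^i)|\le Ck\,\mathbb E_0[\Delta_{i,t+1}\mid h_t]+C2^{-k}\,\mathbb I\{\theta_t\notin[w,1-w]\}\,(\Delta_{i,t}^0+\Delta_{i,t}^1).\tag{14}$$

Let $\nu_0,\nu_i$ be the conditional laws of $a_t$ for the two buyers, and put
$$\eta_{i,t}=\sum_a\big(\sqrt{\nu_0(a)}-\sqrt{\nu_i(a)}\big)^2 .$$
Comparing both laws with the Bernoulli law of parameter $D_i(\theta_t)$ gives
$$\eta_{i,t}\le CK^{-2}\,\mathbb I\{\theta_t\in I_i\}+4\,|D_i(\theta_t)-D_i(\theta_t^i)| .$$
Let $A_i=\mathbb E_0\sum_{t<\sigma}\eta_{i,t}$. By (12)–(14),
$$\sum_iA_i\le CK^{-2}\big(k+k\,\mathbb E_0N+2^{-k}\,\mathbb E_0N'\big).$$
If $c$ in (8) is small enough, some $i$ has $A_i\le1/88$. Fix this $i$.

**Change of measure.** Under $\mathbb P_0$, put $\xi_t=\sqrt{\nu_i(a_t)/\nu_0(a_t)}-1$. Then
$$\mathbb E_0[\xi_t\mid h_t]=-\eta_{i,t}/2,\qquad\mathbb E_0[\xi_t^2\mid h_t]\le\eta_{i,t}.$$
Take all sums over $t<\sigma$. By the Markov and Chebyshev inequalities, the three quantities
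$$\sum\xi_t^2,\qquad\sum\eta_{i,t}/2,\qquad\Big|\sum(\xi_t+\eta_{i,t}/2)\Big|$$
are all at most $\frac14$, except with probability at most $(4+2+16)A_i\le\frac14$. On that event $|\xi_t|\le\frac12$, so
$$\sum\ln(1+\xi_t)\ge\sum(\xi_t-\xi_t^2)\ge-\tfrac34 .$$
The seller's rule is the same under both laws. Hence the likelihood ratio of the stopped history is $\prod(1+\xi_t)^2\ge e^{-3/2}$ on that event. It follows that
$$\mathbb P_i(\tau>T/2)\ge\mathbb P_i(\sigma>T/2)\ge e^{-3/2}/4 .$$
Inequality (7) completes the proof. ∎

#### A.3.4 Proof of Theorem 3

For (a) and (b), take $\sigma=\tau$. If $\mathbb P_0(\tau>T/2)<\frac12$, then (6) already gives regret $cT/K-C$. So it suffices to verify (8).

**(a)** Take $k=1$ and $K=\lceil C'T^{1/4}\rceil$ with $C'$ large. If $\mathbb E_0n\ge T^{3/4}$, the claim follows from (6). Otherwise Proposition 2 gives $\mathbb E_0N+\mathbb E_0N'\le2T^{3/4}+C$, and (8) holds.

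**(b)** Choose the parameters to satisfy (5). Take $k=\lceil\log_2T\rceil$ and $K=\lceil C'k^{1/3}\rceil$. By Proposition 2, $\mathbb E_0N\le C$. Also $2^{-k}N'\le1$. So (8) holds for large $C'$.

**(c)** Suppose the worst-case regret is $o(T)$, and take $k=1$. By (6), for every sufficiently large $t_0$, the game with horizon $2t_0$ has $\mathbb P_0(n\ge t_0)\le\frac1{10}$, uniformly in $K$.

Lengthening the horizon changes each of the first $t_0$ thresholds by at most $H\gamma^{t_0}$. It therefore changes the law of the first $t_0$ prices by at most $B_0Ht_0\gamma^{t_0}$ in total variation. So we can fix $t_0$ such that $\mathbb P_0(n\ge t_0)\le\frac15$ for all $T\ge2t_0$ and all $K$.

Let $\sigma=t_0$ if round $t_0$ is low, and $\sigma=\tau$ otherwise. At most $t_0$ low rounds precede $\sigma$. By Proposition 2, $\mathbb E_0N+\mathbb E_0N'\le2t_0+C$. Fix $K$, independent of $T$, so that (8) holds.

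By (6) and our assumption, $\mathbb P_0(\tau\le T/2)\to0$. Thus $\mathbb P_0(\sigma>T/2)\ge\frac12$ for large $T$. Proposition 3 now gives regret $\Omega(T)$, a contradiction. ∎
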